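\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Tight Bounds on Maximization of\\ Approximately Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a submodular function on $n$ elements through an oracle that makes adversarial relative errors of at most $\eps$. Horel and Singer (2016) showed that, for monotone functions under a cardinality constraint $k$, a constant approximation ratio is achievable when $\eps=O(1/k)$ and can require exponentially many queries when $\eps\ge n^{-1/2+\Omega(1)}$. We close the gap between these bounds. Our main result is a polynomial-time algorithm with ratio $(1-1/e)/(1+O(\Delta))$ for every matroid of rank $k$, where $\Delta=\eps\min\{k,\sqrt n\}$. In particular, errors of size $o(1/\sqrt n)$ cost nothing asymptotically. Together with new lower bounds, this determines the optimal ratio under a cardinality constraint as $\tilde\Theta(1/(1+\Delta)+k/n)$. For unconstrained non-monotone maximization we show that the optimal ratio falls from $1/2$ to $1/4$ at $\eps=\tilde\Theta(1/\sqrt n)$. Our algorithms adapt the smoothing argument that Feldman, Kothari and Vondr\'ak used to approximate self-bounding functions by polynomials.
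\end{abstract}

\section{Introduction}
We consider the problem of maximizing a submodular function $f:2^{[n]}\to\RR_+$ that cannot be evaluated exactly. The algorithm can only query a fixed function $\tilde f$ satisfying
\begin{equation}\label{eq:oracle}
(1-\eps)f(S)\le\tilde f(S)\le(1+\eps)f(S)\qquad\text{for all }S\subseteq[n].
\end{equation}
Such an $\tilde f$ is called \emph{$\eps$-approximately submodular}, and we refer to it as an \emph{$\eps$-oracle} for $f$. These oracles arise when the objective is learned from data, stored in a sketch, or only roughly submodular to begin with. For $\eps=0$ the optimal ratios are known. They are $1-1/e$ for monotone functions under a cardinality or matroid constraint \cite{NWF78,NW78,CCPV11} and $1/2$ for unconstrained non-monotone functions \cite{FMV11,BFNS15}.

Horel and Singer \cite{HS16} raised the question of how the complexity of the problem depends on $\eps$. For monotone $f$ and the constraint $|S|\le k$, they showed that the greedy algorithm achieves ratio $1-1/e-O(\eps k)$ and that it fails once $\eps$ is polynomially larger than $1/k$. They also proved that for $\eps\ge n^{-1/2+\beta}$, with any fixed $\beta>0$ and a suitable $k$, every constant-factor algorithm needs $2^{n^{\Omega(1)}}$ queries. This leaves open the range $1/k\ll\eps\ll1/\sqrt n$, a gap that is quadratic when $k$ is close to $n$. In this range the error can exceed the marginal value of every element, so comparing $\tilde f(S)$ with $\tilde f(S\cup\{i\})$ need not reveal anything about $i$.

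\subsection{Our results}
We determine the tolerable error up to a logarithmic factor. Throughout, $\eps\in(0,1/2]$ is known to the algorithm, any subset of $[n]$ may be queried, and the \emph{ratio} of an algorithm with output $S$ is the worst-case value of $\E[f(S)]/\OPT$. Measuring both the output and the optimum by $\tilde f$, as in \cite{HS16}, changes ratios by a factor of $1+O(\eps)$.

\paragraph{Structural results:}
Our starting point is the approach of Feldman, Kothari and Vondr\'ak \cite{FKV} to polynomial approximation of self-bounding functions, a class that contains the non-negative submodular functions. They replace a function by its noisy version and make two observations. The self-bounding property implies that noise does little damage, even point-wise. At the same time, the noisy version of an \emph{arbitrary} function is well behaved, by a Fourier estimate that depends only on its $\ell_2$ norm.

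We write $\tilde f=f+h$ and apply the first observation to $f$ and the second to the error $h$. After smoothing, the $n$ marginal values of $h$ are rescaled Fourier coefficients. The adversary therefore has a single $\ell_2$ budget for all of them, where before it had a separate budget for each. This is what turns a loss of $\eps k$ into a loss of $\eps\sqrt n$.

The estimate is weak in coordinates that receive little noise, and a fixed noise rate leads to a suboptimal loss. We instead let a logarithmic barrier set the amount of noise in each coordinate. Our main structural result (Thm.~\ref{thm:structure}) is that every approximate local maximum of the resulting potential, which is defined from $\tilde f$ alone, is a good solution for $f$.

\paragraph{Algorithmic applications:}
Local search on this potential gives our main theorem.
\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given an $\eps$-oracle for a monotone submodular $f:2^{[n]}\to\RR_+$ and a matroid of rank $k$, runs in time $\poly(n,1/\eps)$ and outputs an independent set $S$ with
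\[
\E[f(S)]\ \ge\ \frac{1-1/e}{1+O(\Delta)}\cdot\OPT,\qquad\text{where }\Delta=\eps\min\{k,\sqrt n\}.
\]
\end{theorem}
An $\eps$-oracle is also an $\eps'$-oracle for $\eps'>\eps$. Hence the running time can be made $\poly(n)$ at an additive cost of $1/\poly(n)$ in the ratio. The same method applies to non-monotone functions.
\begin{theorem}\label{thm:usm}
There is a randomized algorithm that, given an $\eps$-oracle for a submodular $f:2^{[n]}\to\RR_+$ with $\delta=\eps\sqrt n\le1/4$, runs in time $\poly(n,1/\eps)$ and outputs a set $S$ with $\E[f(S)]\ge(1/2-O(\delta\log(1/\delta)))\max_Tf(T)$.
\end{theorem}

\paragraph{Lower bounds:}
We show that the loss in Theorem~\ref{thm:main} is unavoidable for both large and small $\Delta$, and that Theorem~\ref{thm:usm} has the right threshold.
\begin{theorem}\label{thm:lower}
The ratio of a randomized algorithm that makes $\poly(n)$ queries to an $\eps$-oracle is at most
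\begin{enumerate}
\item $O(\log n/\Delta+k/n)$ for weighted coverage functions under the constraint $|S|\le k$;
\item $1-1/e-\Omega(\Delta/\log n)+n^{-\Omega(1)}$ for monotone submodular functions under the constraint $|S|\le k$, if $\Delta\le1$ and $n^{\Omega(1)}\le k\le n^{1-\Omega(1)}$;
\item $1/4+O(\sqrt{\log n}/(\eps\sqrt n))$ for unconstrained non-negative submodular functions.
\end{enumerate}
\end{theorem}
A random set of size $k$ achieves ratio $k/n$. So for all $n,k,\eps$ the optimal ratio under a cardinality constraint is $1/(1+\Delta)+k/n$ up to a factor of $O(\log n)$. Without constraints, a uniformly random set achieves $1/4$ \cite{FMV11}. The optimal ratio is thus $1/2\pm o(1)$ for $\eps=o(1/\sqrt n)$ and $1/4+o(1)$ for $\eps=\omega(\sqrt{\log n/n})$. We do not determine the logarithmic factors.

\subsection{Related work}
Besides the results described above, Horel and Singer \cite{HS16} prove hardness for coverage functions when $\eps\ge n^{-1/3+\beta}$. Theorem~\ref{thm:lower} lowers this exponent to the optimal $-1/2$. Later analyses under adversarial errors cover subset selection \cite{QSYTZ17}, intersections of matroids \cite{GP19} and the double greedy algorithm \cite{FAQA23}. In these analyses the error is paid once per step, so the loss grows linearly in $k$ or $n$. We are not aware of an earlier constant-factor guarantee for general monotone functions with $k=o(n)$ and $\eps=\omega(1/k)$.

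Hassidim and Singer \cite{HaS17} and Bhawalkar et al.\ \cite{BCFLL25} use smoothing when the errors on different sets are independent random variables. Such errors average out, whereas adversarial errors do not. A loss of order $\sqrt n$ under adversarial errors is familiar from the reconstruction of linear functions \cite{DN03,CDDK15}. It also appears in approximately convex optimization, where Risteski and Li \cite{RL16} estimate gradients by averaging over a ball.

Our potential extends the non-oblivious potential of Filmus and Ward \cite{FW14}, in the continuous form of Zhang et al.\ \cite{ZDCHY22}. The use of a barrier to offset estimation errors comes from the bandit literature \cite{AHR08,FGMZ20}, and Wan et al.\ \cite{WZCSZ23} combine the two ideas for bandit submodular maximization. Theorem~\ref{thm:usm} modifies the double greedy algorithm \cite{BFNS15}, with all coordinates updated simultaneously as in \cite{CFK19}. The lower bounds use the hidden-set method of \cite{NW78,FMV11,HS16}.

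\section{Preliminaries}
We assume that $n\ge4$ and $\OPT>0$, and write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$.

\subsection{Submodular and self-bounding functions}
A function $f$ is \emph{submodular} if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$, and \emph{monotone} if $f(S)\le f(T)$ whenever $S\subseteq T$.
\begin{definition}
A function $f:2^{[n]}\to\RR_+$ is \emph{$a$-self-bounding} if for every $S$,
\[
\sum_{i=1}^n\big(f(S)-\min\{f(S+i),f(S-i)\}\big)\le af(S).
\]
\end{definition}
We omit the usual Lipschitz condition, which can be ensured by scaling. Non-negative submodular functions are $2$-self-bounding, and the monotone ones are $1$-self-bounding (see \cite{FKV}).

For $x\in[0,1]^n$, let $R_x$ be a random set that contains each $i$ independently with probability $x_i$. The \emph{multilinear extension} of $f$ is $F(x)=\E[f(R_x)]$, and
\[
\partial_iF(x)=\E[f(R_x+i)-f(R_x-i)].
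\]
If $f$ is submodular then $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$. In particular, $t\mapsto F(tx)$ is concave. We denote the multilinear extensions of $\tilde f$ and $h=\tilde f-f$ by $\tilde F$ and $H$.

\subsection{Noise and Fourier analysis}
The \emph{noise operator} is defined by $T_{1-2\delta}f(S)=F(z)$, where $z_i=1-\delta$ for $i\in S$ and $z_i=\delta$ otherwise. We use the following point-wise stability bound, which generalizes a bound for submodular functions from \cite{CKKL12}.
\begin{lemma}[\cite{FKV}, Sec.~3.2]\label{lem:stable}
If $f:2^{[n]}\to\RR_+$ is $a$-self-bounding with $1\le a\le n$, then for all $S$ and $\delta\in[0,1]$,
\[
T_{1-2\delta}f(S)\ge\Big(1-\frac{\delta}{1-(a-1)/n}\Big)_+^a f(S),
\]
where $(u)_+=\max\{u,0\}$. In particular, if $f$ is submodular and $\delta\le1/2$, then $T_{1-2\delta}f(S)\ge(1-4\delta/3)^2f(S)$.
\end{lemma}

For $x\in(0,1)^n$, the functions $\phi_i(R)=(\one[i\in R]-x_i)/\sqrt{x_i(1-x_i)}$ are orthonormal under the distribution of $R_x$. Conditioning on whether $i\in R_x$ shows that the corresponding Fourier coefficients of $h$ are
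\begin{equation}\label{eq:coef}
\E[h(R_x)\phi_i(R_x)]=\sqrt{x_i(1-x_i)}\,\partial_iH(x).
\end{equation}

\section{Structural results}
\subsection{The effect of noise on the error}
We first show that the smoothed error has a small gradient.
\begin{lemma}\label{lem:bessel}
For every $f:2^{[n]}\to\RR_+$, every $\eps$-oracle for $f$ and every $x\in(0,1)^n$,
\[
\sum_{i=1}^n x_i(1-x_i)(\partial_iH(x))^2\le\eps^2\,\E[f(R_x)^2].
\]
\end{lemma}
\begin{proof}
By \eqref{eq:coef} and Bessel's inequality, the left side is at most $\E[h(R_x)^2]$. By \eqref{eq:oracle}, $|h|\le\eps f$.
\end{proof}

When $\Delta$ is large, the right side has to be compared with the current value $F(x)$, which may be far below $\OPT$. The self-bounding property provides this comparison. For the rest of this section $f$ is non-negative, monotone and submodular, and we set
\[
m=\max_if(\{i\}),\qquad V(x)=\max\{F(x),m\}.
\]
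\begin{lemma}\label{lem:moment}
For all $x\in[0,1]^n$ and $t\in[0,1]$, we have $\E[f(R_{tx})^2]\le2V(x)^2$ and $\|\nabla H(tx)\|_\infty\le3\eps V(x)$.
\end{lemma}
\begin{proof}
Let $R=R_{tx}$. All marginal values of $f$ lie in $[0,m]$. The Efron--Stein inequality \cite[Thm.~3.1]{BLM13} and the self-bounding property give
\[
\mathrm{Var}[f(R)]\le\E\sum_i(f(R)-f(R-i))^2\le m\,\E[f(R)].
\]
The first claim follows since $\E[f(R)]=F(tx)\le V(x)$. For the second,
$|\partial_iH(tx)|\le\eps\,\E[f(R+i)+f(R-i)]\le\eps(2F(tx)+m)$.
\end{proof}

\subsection{Local maxima of the smoothed potential}
For $\mu>0$ and $x\in(0,1]^n$ define
\[
\Psi_\mu(x)=\int_0^1e^{t-1}\,\frac{\tilde F(tx)-\tilde F(0)}{t}\,dt+\mu\sum_{i=1}^n\ln x_i .
\]
Its gradient is $\nabla\Psi_\mu(x)=g(x)+w(x)+\mu(1/x_i)_{i\in[n]}$, where
\[
g(x)=\int_0^1e^{t-1}\nabla F(tx)\,dt,\qquad w(x)=\int_0^1e^{t-1}\nabla H(tx)\,dt .
\]
The term $g$ satisfies a known inequality, whose short proof we include.
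\begin{lemma}[\cite{FW14,ZDCHY22}]\label{lem:nonobl}
For all $x,y\in[0,1]^n$, $\ip{g(x)}{y-x}\ge(1-1/e)F(y)-F(x)$.
\end{lemma}
\begin{proof}
For any sets $R,Y$ we have $f(Y)\le f(R)+\sum_{i\in Y}(f(R+i)-f(R-i))$. Taking independent $R=R_{tx}$ and $Y=R_y$ gives $\ip{\nabla F(tx)}{y}\ge F(y)-F(tx)$. Also, $\ip{\nabla F(tx)}{x}=\frac{d}{dt}F(tx)$. Therefore
\[
\ip{g(x)}{y-x}\ge\int_0^1\Big(e^{t-1}F(y)-\frac{d}{dt}\big(e^{t-1}F(tx)\big)\Big)dt=(1-1/e)F(y)-F(x)+F(0)/e.\qedhere
\]
\end{proof}

The term $w$ can be large in the direction of a better solution $y$ only if $y$ uses coordinates on which $x$ is small. These are the directions in which the barrier increases quickly, and the two effects cancel.
\begin{theorem}\label{thm:structure}
Suppose that $x\in(0,1]^n$ and $y\in[0,1]^n$ satisfy $\ip{\nabla\Psi_\mu(x)}{y-x}\le\mu n$, and let $V=V(x)$. Then
\[
(1-1/e)F(y)\le V+3\mu n+\min\Big\{\frac{5\eps^2V^2}{\mu},\ 3\eps V\|y-x\|_1\Big\}.
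\]
\end{theorem}
\begin{proof}
Let $D=\sum_iy_i/x_i$. The barrier contributes $\mu(D-n)$ to $\ip{\nabla\Psi_\mu(x)}{y-x}$. So the hypothesis and Lemma~\ref{lem:nonobl} give
\begin{equation}\label{eq:stationary}
(1-1/e)F(y)\le V+2\mu n-\mu D+|\ip{w(x)}{y-x}|.
\end{equation}
By Lemma~\ref{lem:moment}, $\|w(x)\|_\infty\le3\eps V$, which proves the second bound.

For the first bound, let $\|u\|_x=(\sum_ix_iu_i^2)^{1/2}$. For $t\in(0,1)$ we have $tx_i(1-tx_i)\ge t(1-t)x_i$. Lemmas~\ref{lem:bessel} and~\ref{lem:moment} then give $t(1-t)\|\nabla H(tx)\|_x^2\le2\eps^2V^2$. By the triangle inequality,
\[
\|w(x)\|_x\le\int_0^1\frac{\sqrt2\,\eps V}{\sqrt{t(1-t)}}\,dt=\sqrt2\,\pi\eps V .
\]
Since $(y_i-x_i)^2\le y_i+x_i$, we also have $\sum_i(y_i-x_i)^2/x_i\le D+n$. The Cauchy--Schwarz and AM--GM inequalities now yield
\[
|\ip{w(x)}{y-x}|\le\sqrt2\,\pi\eps V\sqrt{D+n}\le\mu(D+n)+\frac{\pi^2\eps^2V^2}{2\mu}.
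\]
Substituting this into \eqref{eq:stationary} cancels $\mu D$, and $\pi^2/2<5$.
\end{proof}

\section{Algorithmic applications}
\subsection{Monotone functions}
We solve the multilinear relaxation over a general polytope and then round.
\begin{theorem}\label{thm:polytope}
Let $P\subseteq[0,1]^n$ be a polytope that contains the standard basis vectors and admits linear optimization in polynomial time. Let $k=\max_{x\in P}\|x\|_1$ and $\Delta=\eps\min\{k,\sqrt n\}$. Given an $\eps$-oracle for a monotone submodular $f:2^{[n]}\to\RR_+$, one can find in time $\poly(n,1/\eps)$ a point $x\in P$ such that, with probability at least $1-\eps$,
\[
F(x)\ge\frac{1-1/e}{1+O(\Delta)}\max_{z\in P}F(z).
\]
\end{theorem}
\begin{proof}
Let $P'=(\eps/n)\one+(1-\eps)P$, which is contained in $P$. Let $y^*$ maximize $F$ over $P$, and let $y=(\eps/n)\one+(1-\eps)y^*\in P'$. By monotonicity and concavity along rays, $F(y)\ge(1-\eps)F(y^*)$. Set $\mu_0=\frac{\eps}{2n}\max_i\tilde f(\{i\})$, so that $\eps m/(4n)\le\mu_0\le\eps m/n$.

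\emph{Local search.} For each $\mu=2^j\mu_0$ with $1\le2^j\le8n^2$, we find $x_\mu\in P'$ such that $\ip{\nabla\Psi_\mu(x_\mu)}{z-x_\mu}\le\mu n$ for all $z\in P'$.

Since $0\le\tilde f\le2nm$, the first and second partial derivatives of $\tilde F$ are $O(nm)$. Every coordinate is at least $\eps/n$ on $P'$, and $m\le4n\mu/\eps$. Hence there is an explicit $\Lambda=\poly(n,1/\eps)\ge1$ such that $\Psi_\mu$ varies by at most $\Lambda\mu$ on $P'$ and
\[
\Big|\frac{d^2}{d\gamma^2}\Psi_\mu(x+\gamma(z-x))\Big|\le\Lambda\mu\qquad\text{for }x,z\in P',\ \gamma\in[0,1].
\]
For uniform $t\in[0,1]$ and $R=R_{tx}$, the variable $e^{t-1}(\tilde f(R+i)-\tilde f(R-i))$ has mean $\partial_i\Psi_\mu(x)-\mu/x_i$ and absolute value at most $2nm$. By Hoeffding's inequality, polynomially many samples give a vector $u$ with $\|u-\nabla\Psi_\mu(x)\|_\infty\le\mu/4$. We take enough samples that all estimates in this proof are accurate with probability $1-\eps$, and assume that they are.

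Start from any $x\in P'$. In each step compute $u$ and a point $z\in P'$ maximizing $\ip{u}{z}$. If $\ip{u}{z-x}\le\mu n/2$, then $x_\mu=x$ has the required property. Otherwise $\ip{\nabla\Psi_\mu(x)}{z-x}\ge\mu n/4$, and we move to $x+(z-x)/(4\Lambda)$. This increases $\Psi_\mu$ by at least $\mu/(32\Lambda)$, so we need at most $32\Lambda^2$ moves.

\emph{Value of the best candidate.} The candidates are the points $x_\mu$ and the standard basis vectors. Let $V^*$ be the largest value of $F$ among them, so that $V^*\ge V(x_\mu)\ge m$ for all $\mu$. The second bound of Theorem~\ref{thm:structure}, with $\mu=\mu_0$ and $\|y-x_\mu\|_1\le2k$, gives
\[
(1-1/e)F(y)\le(1+3\eps+6\eps k)V^*.
\]
Next let $v=(1-1/e)F(y)/(1+11\eps\sqrt n)$, and suppose that $V^*<v$. Then $m<v\le nm$, so one of our values of $\mu$ lies in $[\eps v/\sqrt n,\,2\eps v/\sqrt n]$. For this $\mu$ the first bound of Theorem~\ref{thm:structure} gives
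\[
(1-1/e)F(y)<v+6\eps\sqrt n\,v+5\eps\sqrt n\,v,
\]
contradicting the definition of $v$. Together, the two cases show that $V^*\ge(1-1/e)F(y)/(1+11\Delta)$.

\emph{Selection.} Estimate $\tilde F$ at each candidate to within $\mu_0\le\eps m/4$, and output the candidate $x$ with the largest estimate. Then $(1+\eps)F(x)\ge(1-\eps)V^*-\eps m/2\ge(1-3\eps/2)V^*$. Since $\eps\le\min\{1/2,\Delta\}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Delete the loops of the matroid and apply Theorem~\ref{thm:polytope} to its independent set polytope $P$. Given $x\in P$, randomized pipage rounding \cite{CCPV11} produces in polynomial time, without evaluating $f$, an independent set $S$ with $\E[f(S)]\ge F(x)$. The failure probability costs another factor of $1+O(\eps)$.
\end{proof}

\subsection{Non-monotone functions}
We run the double greedy algorithm inside $[\delta,1-\delta]^n$. Lemma~\ref{lem:stable} guarantees that this smaller cube still contains an almost optimal point. As before, we add the derivative of a barrier to each estimated marginal value.

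\begin{proof}[Proof of Theorem~\ref{thm:usm}]
Let $S^*$ be an optimal set. By Lemma~\ref{lem:stable}, $F(\frac12\one)=T_0f(S^*)\ge\OPT/9$. Averaging $\tilde f$ over uniformly random sets therefore gives a number $W\in[\OPT/20,\,2\OPT]$. Set $\mu=\eps W/\sqrt n$. Since $0\le\tilde f\le2\OPT$, polynomially many samples make this estimate and all those below accurate with probability $1-\delta$. We assume that they are.

\emph{The algorithm.} Let $N=\lceil n^2/\delta\rceil$ and $\gamma=(1-2\delta)/N$. Start with $x=\delta\one$ and $y=(1-\delta)\one$. In each of $N$ steps, compute estimates $p_i$ of $\partial_i\tilde F(x)$ and $q_i$ of $-\partial_i\tilde F(y)$ to within $\mu$, and let
\[
A_i=\Big(p_i+\frac{\mu}{x_i}\Big)_+,\qquad B_i=\Big(q_i+\frac{\mu}{1-y_i}\Big)_+,\qquad r_i=\frac{A_i}{A_i+B_i},
\]
with $r_i=1/2$ if $A_i=B_i=0$. For every $i$, increase $x_i$ by $\gamma r_i$ and decrease $y_i$ by $\gamma(1-r_i)$. At all times $y-x=s\one$ for some $s\ge0$. At the end $x=y$, and we output $R_x$.

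\emph{One step.} Let $z_i=y_i$ for $i\in S^*$ and $z_i=x_i$ otherwise, and consider $\Phi=F(x)+F(y)+2F(z)$. Initially $\Phi\ge2T_{1-2\delta}f(S^*)\ge2(1-3\delta)\OPT$ by Lemma~\ref{lem:stable}. At the end $\Phi=4F(x)$. It thus suffices to show that $\Phi$ decreases by $O(\delta\log(1/\delta))\OPT$ in total.

Let $a_i=\partial_iF(x)$ and $b_i=-\partial_iF(y)$. Since $x\le z\le y$, submodularity gives $-b_i\le\partial_iF(z)\le a_i$. The second derivatives of $F$ are $O(\OPT)$. So one step changes $\Phi$ by at least $\gamma\sum_i(G_i-2L_i)-O(n^2\gamma^2\OPT)$, where
\[
G_i=r_ia_i+(1-r_i)b_i,\qquad L_i=\max\{(1-r_i)a_i,\ r_ib_i\}.
\]
Define
\[
d_i=\frac{x_i(p_i-a_i)^2+(1-y_i)(q_i-b_i)^2}{4\mu},\qquad c_i=\frac{r_i}{x_i}+\frac{1-r_i}{1-y_i}.
\]
By AM--GM, $|p_i-a_i|\le\mu/x_i+d_i$. Hence $a_i\le A_i+d_i$, and if $A_i>0$ then also $a_i\ge A_i-2\mu/x_i-d_i$. The same holds for $b_i$ and $B_i$, with $1-y_i$ in place of $x_i$. If $A_i+B_i>0$, it follows that
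\[
G_i\ge\frac{A_i^2+B_i^2}{A_i+B_i}-2\mu c_i-d_i,\qquad L_i\le\frac{A_iB_i}{A_i+B_i}+d_i .
\]
If $A_i=B_i=0$, then $G_i=(a_i+b_i)/2\ge0$ and $L_i\le d_i$. In both cases
\[
G_i-2L_i\ge-2\mu c_i-3d_i .
\]

\emph{Summing over the steps.} Since $\gamma\le\delta\le x_i$, the quantity $\gamma r_i/x_i$ is at most twice the increase in $\ln x_i$. The analogous bound holds for $1-y_i$. So the sum of $\gamma\mu c_i$ over all steps and coordinates is at most $4\mu n\ln(1/\delta)=O(\delta\log(1/\delta))\OPT$.

Next, $1-x_i\ge s+\delta$ and $y_i\ge s+\delta$. Lemma~\ref{lem:bessel}, applied at $x$ and at $y$, gives
\[
\sum_id_i\le\frac1\mu\Big(\frac{\eps^2\OPT^2}{s+\delta}+n\mu^2\Big)=O\Big(\frac{\delta\cdot\OPT}{s+\delta}\Big).
\]
The values of $s$ are $N\gamma,\dots,2\gamma,\gamma$, so the sum of $\gamma/(s+\delta)$ over the steps is $O(\log(1/\delta))$. Finally, the second-order terms add up to $O(n^2\gamma\OPT)=O(\delta\OPT)$.
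\end{proof}

\section{Lower bounds for approximately submodular functions}
In this section we prove Theorem~\ref{thm:lower}, with explicit dependence on the number of queries $q$. Each construction hides a uniformly random set $A\subseteq[n]$ of size $k$. Let
\[
\lambda=\ln(2(q+1)n),\qquad\xi=\sqrt{2\lambda/n}+\lambda/k .
\]
Then $\eps/\xi\ge\Delta/(3\lambda)$, and $\lambda=O(\log n)$ for $q=\poly(n)$. The three parts of Theorem~\ref{thm:lower} therefore follow from Theorems~\ref{thm:lb1}, \ref{thm:lb2} and~\ref{thm:lb3}.

For a set $S$ we write
\[
\tau=|S|/k,\qquad a=|S\cap A|/k,\qquad b=\tau-a,\qquad\bar a=|S|/n .
\]
We call $S$ \emph{balanced} if $|a-\bar a|\le\xi\max\{1,\sqrt\tau\}$.

\begin{lemma}\label{lem:hide}
Let $(f_A)$ be a family of non-negative functions with a common optimum $\OPT$, and let $f_0$ be a function that does not depend on $A$. Suppose that $|f_0(S)-f_A(S)|\le\eps f_A(S)$ for all balanced $S$, and that $f_A(S)\le\rho\cdot\OPT$ for all balanced feasible $S$. Then every algorithm that makes $q$ queries to an $\eps$-oracle has ratio at most $\rho+1/n$ on this family.
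\end{lemma}
\begin{proof}
For fixed $S$, the variable $X=|S\cap A|$ is hypergeometric with mean $k\bar a=\tau k^2/n$. Bernstein's inequality, which remains valid for sampling without replacement \cite{Hoe63}, gives
\[
\Pr\big[|X-\E X|>\sqrt{2\lambda\E X}+\lambda\big]\le2e^{-\lambda}.
\]
So $S$ is unbalanced with probability at most $2e^{-\lambda}$.

Let $\tilde f_A$ equal $f_0$ on balanced sets and $f_A$ elsewhere. This is an $\eps$-oracle for $f_A$. Fix the coins of the algorithm and run it on $f_0$. With probability at least $1-1/n$ over $A$, its queries and its output are all balanced. In that case it behaves identically on $\tilde f_A$. Averaging over the coins and $A$ proves the claim.
\end{proof}

For large $\Delta$, the error can hide a linear term that carries most of the optimal value.
\begin{theorem}\label{thm:lb1}
For weighted coverage functions under the constraint $|S|\le k$, every $q$-query algorithm has ratio at most $3\xi/\eps+2k/n$.
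\end{theorem}
\begin{proof}
Let $\beta=\eps/\xi$ and $f_A(S)=\one[S\ne\emptyset]+\tau+\beta a$. This is a weighted coverage function with $\OPT=2+\beta$. Define $f_0$ by replacing $a$ with $\bar a$. The two functions agree on $\emptyset$. On a non-empty balanced set they differ by at most $\eps\max\{1,\sqrt\tau\}\le\eps f_A(S)$. A balanced feasible set has $a\le k/n+\xi$, so its value is at most $2+\eps+\beta k/n$. Now apply Lemma~\ref{lem:hide}.
\end{proof}

For small $\Delta$, we modify a hard instance for the exact problem. Small sets have small values and hence small absolute errors. We therefore reveal $A$ only on sets of size above $k/2$, where the error can conceal it.
\begin{theorem}\label{thm:lb2}
Let $\beta=\min\{1/2,\ \eps/(5\xi)\}$ and $\eta=\sqrt{k/n+\xi}$. For monotone submodular functions under the constraint $|S|\le k$, every $q$-query algorithm has ratio at most $1-1/e-\beta/11+2\eta$.
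\end{theorem}
\begin{proof}
We may assume that $\eta\le1/4$, since otherwise the bound exceeds $1$. Define
\[
\psi(a)=\begin{cases}e^{-a}&0\le a\le\eta,\\ e^{-\eta}(1+\eta-a)&\eta\le a\le1,\end{cases}
\qquad\chi(b)=e^{-b+\beta(b-1/2)_+},
\]
and let $f_A(S)=\min\{1-\eta,\ 1-\psi(a)\chi(b)\}$. Both $\psi$ and $\chi$ are non-negative, decreasing and convex. So $1-\psi(a)\chi(b)$ is monotone submodular, and truncation preserves this. Since $\psi(1)\le\eta$, we have $\OPT=f_A(A)=1-\eta$. Let
\[
\varphi(\tau,u)=\min\big\{1-\eta,\ 1-e^{-\tau+\beta(\tau-u-1/2)_+}\big\},\qquad f_0(S)=\varphi(\tau,\bar a).
\]

Let $S$ be balanced and put $\tau_0=2\ln(1/\eta)>1$. If $\tau\ge\tau_0$, then $\psi(a)\le e^{-a}$ and $\beta\le1/2$ imply that $f_A(S)=f_0(S)=1-\eta$. If $\tau<\tau_0$, then
\[
a\le\tau_0(k/n+\xi)=2\eta^2\ln(1/\eta)\le\eta,
\]
and so $f_A(S)=\varphi(\tau,a)$. For $\tau\le1/2$ this equals $f_0(S)$. For $\tau>1/2$ we have $f_A(S)\ge1-e^{-1/4}>1/5$, and
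\[
|f_A(S)-f_0(S)|\le\beta e^{-\tau/2}|a-\bar a|\le\beta\xi\le\eps f_A(S).
\]

Finally, a balanced feasible set has $\tau\le1$ and $a\le1/4$. Since $\varphi$ is non-decreasing in both arguments, its value is at most $1-e^{-1+\beta/4}\le1-1/e-\beta/11$. Dividing by $1-\eta$ adds at most $\eta$ to this bound. As $1/n\le\eta$, Lemma~\ref{lem:hide} completes the proof.
\end{proof}

Without constraints, the error can hide the direction of a cut.
\begin{theorem}\label{thm:lb3}
Let $n$ be even and define $\xi$ with $k=n/2$. For unconstrained non-negative submodular functions, every $q$-query algorithm has ratio at most $1/4+6\xi/\eps$.
\end{theorem}
\begin{proof}
Let $c=3\xi/\eps$ and $f_A(S)=c+a(1-b)$. This is a constant plus a directed cut function, so it is submodular, and $\OPT=1+c$. Let $f_0(S)=c+\bar a(1-\bar a)$. Here $a+b=2\bar a\le2$, so a balanced set has $|a-\bar a|=|b-\bar a|\le\sqrt2\,\xi$. For such a set, $|f_A(S)-f_0(S)|\le3\xi\le\eps f_A(S)$ and $f_A(S)\le c+1/4+3\xi$. Lemma~\ref{lem:hide} gives the claim.
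\end{proof}
For odd $n$, we add an element on which the function does not depend.

\end{document}
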